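# The smallest universal space of multipliers, one linear matrix inequality, and Hilbert's 17th problem for ternary forms

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonzero form $g$ is a multiplier of a positive semidefinite (p.s.d.) form $p$ if $pg$ is a sum of squares of forms. Searching for $g$ in a fixed linear space is a linear matrix inequality (LMI) problem. We ask how small this space can be if it has to serve all p.s.d. ternary forms of degree $2m\ge4$.

We show that the least possible dimension is exactly $(m-1)(m-2)+1$, and that it is attained by the binary forms of degree $(m-1)(m-2)$. We also show that the forms supported in the double of a lattice polygon $Q$ serve if and only if $Q$ has more than $(m-1)(m-2)/2$ lattice points. In particular, the degree $2m-4$ in Hilbert's theorem of 1893 is optimal for every $m\geq 3$. For positive definite ternary forms we bound the condition number of the resulting LMI. This gives a polynomial-time algorithm, in the Turing model, that writes such a form with integer coefficients exactly as a sum of squares of rational functions over $\mathbb Q$.

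**Keywords:** Semidefinite programming; Ternary forms; Hilbert's 17th problem; Rational plane curves

## 1. Introduction

A standard way to certify that a form $p$ is p.s.d. is to exhibit an identity

$$pg=\sum_j h_j^2 \tag{1}$$

in which the nonzero form $g$ is already known to be p.s.d. We call any nonzero form $g$ for which $pg$ is a sum of squares of forms (s.o.s.) a *multiplier* of $p$. A multiplier of a nonzero p.s.d. form is p.s.d., but it need not be a s.o.s.

Hilbert [11] proved that a p.s.d. ternary form of degree $2m$ has a multiplier of degree $2m-4$. De Klerk and Pasechnik [6] treated (1) as an LMI whose unknowns include the coefficients of $g$. By solving a sequence of these LMIs they write $p$ as a sum of squares of rational functions.

Their LMI can be set up with $g$ ranging over any linear space of forms, and one may ask which space is the most economical. Let $H_d$ be the space of real forms of degree $d$ in $x,y,z$. Fix $m\ge2$, and call a subset of some $H_{2e}$ *universal* if it contains a multiplier of every p.s.d. $p\in H_{2m}$. Reznick [18] showed that no finite set is universal when $m\ge3$. What is the least dimension of a universal linear space, when its degree $2e$ may be chosen freely? To our knowledge this has not been considered. Put

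$$\gamma=\gamma_m=\frac{(m-1)(m-2)}2 .$$

The answer is $2\gamma+1$.

**Theorem 1.** *Let $m\ge2$ and $e\ge 0$.*

1. *Every p.s.d. $p\in H_{2m}$ has a p.s.d. multiplier $g\in\mathbb R[x,y]$ of degree $2\gamma$ such that $pg$ is a sum of four squares. Hence $p=\sum_{j=1}^4(q_j/g)^2$ for some forms $q_j$.*
2. *For every linear space $U\subseteq H_{2e}$ with $\dim U\le2\gamma$, some positive definite $p\in H_{2m}$ has no multiplier in $U$.*
3. *For every linear space $V\subseteq H_e$ with $\dim V\le\gamma$, some positive definite $p\in H_{2m}$ has no multiplier that is a sum of squares of elements of $V$.*

Thus binary forms minimize both the number $2\gamma+1$ of unknown coefficients of $g$ and the order $\gamma+1$ of a Gram matrix for $g$. A p.s.d. binary form is a s.o.s., so a single LMI suffices. For example, the Motzkin form $M=z^6+x^4y^2+x^2y^4-3x^2y^2z^2$ has $\gamma=1$ and satisfies the familiar identity

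$$(x^2+y^2)M=x^2y^2(x^2+y^2-2z^2)^2+x^2z^2(y^2-z^2)^2+y^2z^2(x^2-z^2)^2 .$$

We can also say exactly which doubled lattice polygons may be prescribed for $g$. By a *lattice polygon* $Q$ we mean the convex hull of the exponents of a nonempty set of monomials of one degree; segments and points are allowed. Write $\#Q$ for its number of lattice points, and $H(Q)$ for the span of the corresponding monomials.

**Theorem 2.** *Let $m\geq 2$. The space $H(2Q)$ is universal if and only if $\#Q>\gamma$. In that case $g\in H(2Q)$ can be chosen so that $pg$ is a sum of four squares. Otherwise some positive definite $p\in H_{2m}$ has no multiplier in $H(2Q)$.*

Part 1 of Theorem 1 follows at once. Take for $Q$ the segment joining the exponents of $x^\gamma$ and $y^\gamma$, so that $\#Q=\gamma+1$. We may assume $p\ne0$. The resulting $g$ is then a p.s.d. binary form, hence a sum of two squares. By Euler's identity $pg^2$ is a sum of four squares.

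At the other extreme, $\dim H_{m-3}=\gamma$, and the degree of a multiplier can be raised by multiplying it by $z^2$. So Theorem 2 also settles a question raised by Blekherman [1, Section 2.1].

**Corollary 1.** *For every $m\ge3$ there is a positive definite ternary form of degree $2m$ with no multiplier of degree less than $2m-4$.*

We turn to computation. Let $w$ be the vector of the $(m+1)\gamma+\binom{m+2}2$ monomials of degree $\gamma+m$ that have degree at most $m$ in $z$. The LMI given by Theorem 1 is

$$w^TGw=pg,\qquad g\in\mathbb R[x,y]\cap H_{2\gamma},\qquad G\succeq0. \tag{2}$$

**Theorem 3.** *Let $m\ge2$, let $p\in H_{2m}$ be positive definite, and let $\kappa$ be the ratio of its maximum to its minimum on the unit sphere. Then (2) has a solution with $I\preceq G\preceq KI$, where*

$$K=2\kappa\,12^m\,(222\,m^2\kappa)^{2\gamma}.$$

**Corollary 2.** *Let $p\in H_{2m}$, $m\geq 2$, be positive definite, with integer coefficients of bit size at most $\tau$. In time polynomial in $m$ and $\tau$, a Turing machine can compute a positive definite form $g\in\mathbb Q[x,y]$ of degree $2\gamma$ and forms $q_j\in\mathbb Q[x,y,z]$ with $p=\sum_j(q_j/g)^2$.*

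The last paragraph of [6] asks for rigorous polynomial-time results for positive definite forms. Corollary 2 provides one, with (2) in place of the sequence of LMIs used there.

**Remark 1 (existence of multipliers).** That denominators in fewer variables exist goes back to Landau [14]. For sextics, Coleman and Pasechnik [5, Theorem 1.2] obtain a quadratic multiplier of rank at most two, whose kernel depends on $p$.

The closest work is that of Blekherman, Sinn, Smith and Velasco [2, Theorems 4.2 and 5.1], who give a cohomological inequality sufficient for multipliers to exist. After a Riemann–Roch computation it covers the case $\#Q>\gamma$. So our existence statements, apart from the number of squares, are implicit in [2]. We give a different and short proof, which yields four squares. The main new content of Theorems 1 and 2 is the matching lower bound for every linear space and every polygon.

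**Remark 2 (lower bounds).** Blekherman, Smith and Velasco [3] proved Corollary 1 for multipliers that are themselves s.o.s., which covers all multipliers when $m\le5$. We use their idea that isolated real nodes of a rational curve force a multiplier to vanish. We add an interpolation theorem for these nodes that applies to arbitrary linear spaces (Lemma 2), and a limit argument that removes the s.o.s. assumption (Lemma 3).

**Remark 3 (algorithms).** Reznick's multiplier $(x^2+y^2+z^2)^r$ comes with a bound on $r$ that is linear in $\kappa$ [17], and $\kappa$ can be exponential in $\tau$. Exact algorithms based on it are studied in [15]. Weak membership in the s.o.s. cone is decidable in polynomial time [9], but this does not produce a multiplier. We know of no earlier polynomial-time algorithm for the task in Corollary 2.

## 2. Preliminaries

### 2.1. Forms and polygons

Put $\rho=x^2+y^2+z^2$. The norm $\|f\|$ is the Euclidean norm of the coefficient vector of $f$, and $\operatorname{New}(f)$ is its Newton polygon. We use the following standard facts.

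- The sums of squares of elements of a linear space $V\subseteq H_e$ form a closed cone, and $\dim V$ squares always suffice.
- If $p_n\to p\ne0$ and $p_ng_n$ is bounded, with all degrees fixed, then $g_n$ is bounded.
- $\operatorname{New}(fg)=\operatorname{New}(f)+\operatorname{New}(g)$, and a common summand may be cancelled from an inclusion between Minkowski sums of polygons.
- If $f=\sum h_j^2$, then $2\operatorname{New}(h_j)\subseteq\operatorname{New}(f)$; see [16].

Let $\Delta=\operatorname{New}(x+y+z)$. If the monomials of $Q$ have degree $e$ and no common factor, then

$$\#(Q+m\Delta)=\#Q+me+\frac{m(m+3)}2 . \tag{3}$$

Indeed, adding $m\Delta$ increases the area by $me+m^2/2$ and the lattice perimeter by $3m$, so (3) follows from Pick's formula. The perimeter of a segment is twice its lattice length.

### 2.2. Spaces of forms

A space of real or complex forms of one degree is *Borel* if it is spanned by a set of monomials that is closed under replacing a factor $y$ by $x$, and a factor $x$ by $z$. If such a space contains a monomial $y^k\mu$, then it contains $f\mu$ for every form $f$ of degree $k$.

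We need Galligo's theorem on generic initial spaces [7, Section 15.9] in the following form.

**(G)** *Let $U$ be a space of ternary forms of one degree over $\mathbb K=\mathbb R$ or $\mathbb C$. The closure of its $GL_3(\mathbb K)$-orbit in the Grassmannian, in the Euclidean topology, contains a Borel space.*

Here one uses that a generic change of coordinates can be taken real, and that an initial space is a limit under real diagonal substitutions.

Call $U$ *$m$-thin* if there is no point of $\mathbb{CP}^2$ at which the Taylor expansions of order $m$ of the elements of $U$ span all polynomials of degree at most $m$. This property is closed and $GL_3$-invariant. We note three cases.

- A space of dimension less than $\binom{m+2}2$ is $m$-thin.
- A space whose elements have degree less than $m$ in $y$ is $m$-thin. The condition holds at the points with $z\neq0$, and so at all points by continuity.
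- Conversely, the elements of an $m$-thin Borel space have degree less than $m$ in $y$. Otherwise, after setting $z=1$, it would contain all polynomials of degree at most $m$.

### 2.3. Rational curves

A *nodal rational curve* of degree $m$ is an irreducible complex plane curve of degree $m$ with $\gamma_m$ ordinary nodes. By the genus formula it is rational and has no other singular points.

Let $\varphi(t)$ be a triple of polynomials of degree at most $m$, viewed as a map to $\mathbb{CP}^2$. A *crossing* of $\varphi$ is a pair $t\ne t'$ with the same image, at which $\varphi$ is nonzero and immersive, with different tangent lines. By the implicit function theorem a crossing persists, and is locally unique, under small holomorphic perturbations of its two branches.

If $m\ge3$ and $\varphi$ has crossings at $\gamma_m$ distinct points of the plane, then it parametrizes a nodal rational curve of degree $m$ with these points as nodes. This again follows from the genus formula, as the image is irreducible of degree at most $m$.

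Call a nodal rational curve *solitary* if it is defined by a real form, has infinitely many real points, and all its nodes are isolated points of its real locus. The following example is a standard rational Harnack curve.

**Lemma 1.** *Let $m\ge3$. Every real triple of degree at most $m$ sufficiently close to $\varphi_0(t)=(t^m,(t-1)^m,1)$ parametrizes a solitary curve of degree $m$.*

**Proof.** For $1\le i<j\le m-1$ there is one $t$ in the upper half-plane with $\arg t=i\pi/m$ and $\arg(t-1)=j\pi/m$. At these $\gamma$ values, $\varphi_0(t)=\varphi_0(\bar t)$ is real. The images are distinct, since $|t|$ and $|t-1|$ determine $t$.

The slope of the branch at $t$ is a nonzero real multiple of $t/(t-1)$, so it is not real. Hence $(t,\bar t)$ is a crossing. For a nearby real triple, local uniqueness shows that the perturbed crossing is again a conjugate pair. Its image is a real node with conjugate tangents, and so an isolated real point. $\square$

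## 3. Products of forms and four squares

Here we prove the existence statement of Theorem 2. We use a theorem of Witt [20]: *if a smooth, geometrically irreducible, real projective curve $C$ has no real points, then $-1$ is a sum of two squares in $\mathbb R(C)$.*

Let $\#Q>\gamma$. After removing a common monomial factor, whose square can be put back into $g$ at the end, we may assume that (3) holds. Put $k=e+m$ and $W=H(Q+m\Delta)\otimes\mathbb C$.

Suppose first that $p$ is positive definite and that the complex curve $C=\{p=0\}$ is smooth. Its genus is $\mathfrak g=(2m-1)(m-1)$. A bar denotes complex conjugation on points, divisors and functions of $C$. We write $\mathcal L(D)$ for the complex Riemann–Roch space of a divisor $D$.

Witt's theorem gives $u\in\mathbb C(C)$ with $u\bar u=-1$. If $D_0$ is the divisor of poles of $u$, then $\operatorname{div}u=\bar D_0-D_0$. The same relation holds for $D=D_0+j(P+\bar P)$, for any point $P$ and any integer $j$. Therefore

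$$Jf=u\bar f$$

maps $\mathcal L(D)$ to itself. It is antilinear and $J^2=-1$, so $\dim\mathcal L(D)$ is even.

For large $j$ this dimension equals $\deg D+1-\mathfrak g$. Hence $\deg D_0\equiv\mathfrak g+1\pmod 2$, and we may instead choose $j$ so that $\deg D=\mathfrak g+1$. By Riemann–Roch there is then a nonzero $f\in\mathcal L(D)$.

Let $E$ be the divisor cut on $C$ by $z=0$, and consider the linear map

$$W\oplus W\longrightarrow\mathcal L(D+kE),\qquad(a,b)\longmapsto\frac{af+b\,Jf}{z^k}.$$

Since $\deg(D+kE)=\mathfrak g+1+2mk>2\mathfrak g-2$, the target has dimension $2mk+2$. By (3),

$$2\dim W-(2mk+2)=2(\#Q-\gamma)>0 .$$

So there is $(a,b)\ne(0,0)$ with $af+b\,Jf=0$ on $C$. Applying $J$ gives $\bar a\,Jf-\bar bf=0$. Eliminating $Jf$, we find that $a\bar a+b\bar b$ vanishes on $C$. Thus

$$a\bar a+b\bar b=pg \tag{4}$$

for a real form $g$.

The left side of (4) is a nonzero sum of four real squares, with Newton polygon inside $2Q+2m\Delta$. As $p$ is positive definite, $\operatorname{New}(p)=2m\Delta$. It follows that $0\ne g\in H(2Q)$.

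Any nonzero p.s.d. $p$ is a limit of forms $p_n$ of the kind just treated. Scale the identities (4) so that $\|a_n\|^2+\|b_n\|^2=1$. The $g_n$ are then bounded, and a convergent subsequence gives (4) for $p$, with nonzero left side. The case $p=0$ is trivial. This proves the existence statement of Theorem 2, and with it part 1 of Theorem 1.

## 4. Forms with no multiplier in a given space

For $m=2$ the lower bounds are trivial, since $\gamma=0$. We prove them for $m\ge3$ from two lemmas.

Fix $s\in\{1,2\}$. Say that a nodal curve *excludes* a space $U$ if no nonzero element of $U$ has multiplicity at least $s$ at all its nodes. This is a maximal rank condition, so it persists when the nodes move slightly.

**Lemma 2.** *Let $m\ge2$, and let $U$ be an $m$-thin space of complex forms of one degree with $\dim U\le s\gamma_m$. Then some nodal rational curve of degree $m$ excludes $U$. For $m\ge3$ it can be chosen solitary and not passing through $(0:1:0)$.*

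**Proof.** We prove the first assertion by induction on $m$. For $m=2$ we have $U=0$, and any smooth conic will do.

Let $m\ge3$. The counterexamples of a given degree and dimension form a closed $GL_3(\mathbb C)$-invariant subset of the Grassmannian. By (G) it is therefore enough to treat a Borel space $U$.

Set $z=1$, and let $S$ be the set of monomials in $U$. It is closed under taking divisors, and its members have degree less than $m$ in $y$. We may assume $S\neq\emptyset$. Let $c^*$ be the largest degree in $S$, and put $k=s(m-2)$.

*Low degree.* Suppose $c^*\le s(m-3)$. Take a nodal rational curve $F=0$ of degree $m$ that avoids $(0:1:0)$ and has its nodes in the chart $z=1$. Let $g\in U$ have multiplicity at least $s$ at the nodes. These contribute at least $2s\gamma_m>sm(m-3)$ to the intersection of $F$ and $g$, so $F$ divides $g$ by Bézout's theorem. Since $F$ has degree $m$ in $y$, we get $g=0$.

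From now on $c^*>s(m-3)$, and hence $c^*\ge k-1$.

*A smaller space.* For $0\le c\le c^*$ let $\mu_c=x^{a_c}y^{c-a_c}$ be the monomial of degree $c$ in $S$ with the least exponent of $x$. We have $y^k\notin S$, because otherwise $\dim U\ge\binom{k+2}2>s\gamma_m$. So $a_c>0$ for $c\ge k$. Closure under divisors gives $a_{c-1}\le\max(a_c-1,0)$. Consequently

$$a_{c'}<a_c\qquad\text{whenever }c'<k\le c\le c^*. \tag{5}$$

Let $U'$ be the span of $S\setminus\{\mu_0,\dots,\mu_{k-1}\}$. Then $\dim U'\le s\gamma_m-k=s\gamma_{m-1}$.

We check that $U'$ is $(m-1)$-thin. Suppose $x^ay^{m-1}\in S$. As $y^k\notin S$, this forces $s=2$. Counting divisors gives $(a+1)m\le(m-1)(m-2)$, so $a\le m-4$. The monomial thus has degree $c\le2m-5=k-1$. It equals $\mu_c$, since no member of $S$ has larger degree in $y$. Hence the elements of $U'$ have degree less than $m-1$ in $y$, as required.

By induction some nodal rational curve $\Gamma$ of degree $m-1$ excludes $U'$. After a small projective transformation, $\Gamma$ meets the line $x=0$ transversally in $m-1$ affine points.

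*Adding a line.* For small $\varepsilon$, the line $\Lambda_\varepsilon=\{x=\varepsilon y\}$ meets $\Gamma$ transversally at points $P_j=(\varepsilon y_j,y_j)$, $0\le j\le m-2$. The numbers $y_j=y_j(\varepsilon)$ stay bounded. We claim that for small $\varepsilon\ne0$, no nonzero element of $U$ has multiplicity at least $s$ at the nodes of $\Gamma$ and at $P_1,\dots,P_{m-2}$.

Otherwise there are such elements $g_\varepsilon$ of norm one, converging to some $g$ along a sequence $\varepsilon\to0$. Let $b_c(\varepsilon)$ be the coefficient of $\mu_c$ in $g_\varepsilon$. Then

$$g_\varepsilon(\varepsilon y,y)=\sum_c\beta_cy^c,\qquad\beta_c=\varepsilon^{a_c}\bigl(b_c(\varepsilon)+O(\varepsilon)\bigr).$$

This polynomial is divisible by $\prod_{j=1}^{m-2}(y-y_j)^s$, which is monic of degree $k$ and has bounded coefficients. Taking remainders shows that each $\beta_{c'}$ with $c'<k$ is a linear combination, with bounded coefficients, of the $\beta_c$ with $c\ge k$.

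By (5) we get $\beta_{c'}=O(\varepsilon^{a_{c'}+1})$, so $b_{c'}(\varepsilon)\to0$. Thus $g$ is a nonzero element of $U'$ with multiplicity at least $s$ at the nodes of $\Gamma$. This contradicts the choice of $\Gamma$ and proves the claim. Fix such an $\varepsilon$.

*Smoothing $P_0$.* Parametrize $\Gamma$ by a coprime triple $\varphi$ of degree $m-1$, so that the nodes and all $P_j$ have finite parameters. Let $t_0$ be the parameter of $P_0$, and let $v\in\mathbb C^3$ represent another point of $\Lambda_\varepsilon$. Put

$$\psi_\delta(t)=(t-t_0)\varphi(t)+\delta v .$$

As $\delta\to0$, the map $\psi_\delta$ to $\mathbb{CP}^2$ tends to $\varphi$ locally uniformly on $t\ne t_0$. Moreover $\delta^{-1}\psi_\delta(t_0+\delta\sigma)$ tends to $\sigma\varphi(t_0)+v$ locally uniformly in $\sigma\in\mathbb C$, and this limit parametrizes $\Lambda_\varepsilon\setminus\{P_0\}$.

So for small $\delta\neq0$ the triple $\psi_\delta$ has crossings near the nodes of $\Gamma$ and near $P_1,\dots,P_{m-2}$. These are $\gamma_{m-1}+m-2=\gamma_m$ distinct points. Hence $\psi_\delta$ parametrizes a nodal rational curve of degree $m$, which excludes $U$ by the claim. This completes the induction.

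*Reality.* Let $m\ge3$, and let $U$ be any space as in the statement. Consider the triples of degree at most $m$ that have crossings at $\gamma_m$ distinct points and whose curve excludes $U$. They form a nonempty Euclidean open set, which is constructible by Chevalley's theorem. It therefore contains the complement of an algebraic hypersurface, and so contains real triples arbitrarily close to $\varphi_0$. Lemma 1 gives a solitary curve. A small real projective transformation moves it off $(0:1:0)$. $\square$

**Lemma 3.** *Let $F=0$ be a solitary curve of degree $m\ge3$. There are positive definite forms $p_n\in H_{2m}$ with the following property. If $g_n\in H_{2e}$ is a multiplier of $p_n$ for each $n$, then a subsequence of the $g_n$, rescaled by positive constants, converges to a nonzero form $\sum_ju_j^2$ in which every $u_j$ vanishes at every node.*

**Proof.** Choose a real linear form $\ell$ vanishing at no node, and a nonzero real vector $v$ representing no node. Set

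$$q=\rho\,|\nabla F|^2+\eta\,\ell^{m+1}\partial_vF\in H_{2m}.$$

The smooth real points of the curve form a compact set, since the nodes are isolated. So $q$ is positive on them for small $\eta>0$. At a node $\nu$, the Hessian of $F$ has kernel spanned by $\nu$. Hence

$$q(\nu)=0,\qquad\nabla q(\nu)\ne0. \tag{6}$$

The form $q_n=q+\rho^m/n$ is positive at all real points of the curve. We can thus choose $\varepsilon_n\downarrow0$ so that $p_n=F^2+\varepsilon_n^2q_n$ is positive definite.

Fix a decomposition $H_{e+m}=FH_e\oplus W$. Using a fixed number of squares, write

$$p_ng_n=\sum_j(Fu_{nj}+\varepsilon_nw_{nj})^2,\qquad u_{nj}\in H_e,\quad w_{nj}\in W.$$

Rescale $g_n$ so that $\sum_j(\|u_{nj}\|^2+\|w_{nj}\|^2)=1$. Pass to a subsequence along which $u_{nj}\to u_j$ and $w_{nj}\to w_j$. Define $r_n$ by $g_n=\sum_ju_{nj}^2+\varepsilon_nr_n$. Expanding gives

$$p_nr_n=2F\sum_ju_{nj}w_{nj}+\varepsilon_n\Bigl(\sum_jw_{nj}^2-q_n\sum_ju_{nj}^2\Bigr). \tag{7}$$

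The right side is bounded and $p_n\to F^2$, so $r_n$ is bounded. In particular $g_n\to\sum_ju_j^2$.

Modulo $F$, the left side of (7) is $\varepsilon_n^2q_nr_n$. Dividing by $\varepsilon_n$ and passing to the limit, we obtain

$$q\sum_ju_j^2=\sum_jw_j^2+Fb \tag{8}$$

for some form $b$.

Suppose all $u_j$ are zero. By (8), each $w_j$ then vanishes at infinitely many points of the irreducible curve, so $w_j\in FH_e\cap W=0$. This contradicts the normalization. Hence $\sum_ju_j^2\ne0$.

Finally, let $\nu$ be a node. Evaluating (8) at $\nu$ gives $w_j(\nu)=0$ for all $j$. The gradient of the right side of (8) therefore vanishes at $\nu$. By (6), $\sum_ju_j(\nu)^2=0$. $\square$

**Proof of the lower bound in Theorem 2.** Let $\#Q\le\gamma$. The space $H(Q)$ is $m$-thin because of its dimension. Lemma 2 with $s=1$ gives a solitary curve that excludes it. Let $p_n$ be as in Lemma 3.

If every $p_n$ had a multiplier in $H(2Q)$, the nonzero limit $\sum u_j^2$ would lie in $H(2Q)$. The $u_j$ would then lie in $H(Q)$ and vanish at all nodes, so they would be zero. This is a contradiction. $\square$

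**Proof of Theorem 1, part 3.** Choose a solitary curve excluding $V$, with $s=1$, and let $p_n$ be as in Lemma 3. Suppose each $p_n$ has a multiplier in the closed cone of sums of squares of elements of $V$. Then this cone contains a nonzero form $\sum v_j^2$, $v_j\in V$, that vanishes at all nodes. Each $v_j$ vanishes there too and so is zero, a contradiction. $\square$

**Proof of Theorem 1, part 2.** Suppose $\dim U\le2\gamma$ and every positive definite $p\in H_{2m}$ has a multiplier in $U$. This property is $GL_3(\mathbb R)$-invariant. It passes to limits of subspaces, because multipliers can be scaled to norm one and the s.o.s. cone is closed. By (G) we may assume that $U$ is Borel.

Let $U_0$ be the span of the monomials of $U$ that have degree less than $m$ in $y$. It is $m$-thin. Lemma 2 with $s=2$ gives a solitary curve $F=0$ that excludes $U_0$, with $F$ monic of degree $m$ in $y$. By Lemma 3, $U$ contains a nonzero form $g=\sum u_j^2$ that is singular at every node.

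Divide $g$ by $F$ with respect to $y$, so that $g=g_1+Fg_2$ with $\deg_y g_1<m$. Each step of the division subtracts a multiple of $F\mu$, where $y^m\mu$ is a monomial of $U$. Since $U$ is Borel, $F\mu\in U$. Hence $g_1\in U_0$. Both $g$ and $F$ are singular at the nodes, so $g_1$ is as well, and therefore $g_1=0$.

Now every $u_j$ vanishes at the real points of the curve, so $F^2$ divides $g$. Then $U$ contains a monomial $y^{2m}\mu$, and hence all of $\mu H_{2m}$. This is impossible, as $\dim H_{2m}>2\gamma$. $\square$

## 5. The LMI with a binary multiplier

The multiplier found in Section 3 could have complex roots extremely close to real points. We move them away by Poisson smoothing, which preserves both positivity and degree. Applying first the inverse of a smoothing operator close to the identity is a device familiar from [17, 8].

We use Jakubovič's theorem (see [4, Section 7]): *a real symmetric matrix polynomial in one variable that is p.s.d. at every real point equals $YY^T$ for some real matrix polynomial $Y$.*

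**Proof of Theorem 3.** Scale $p$ so that $1/\kappa\le p\le1$ on the unit sphere, and put

$$f=p-\frac{\rho^m}{2\kappa},\qquad\eta=\frac1{32m^2\kappa},\qquad r=1-\eta .$$

*Step 1: inverting the smoothing.* Write $f=\sum_{|j|\le2m}f_j$, where rotating $(x,y)$ through $\theta$ multiplies the complex form $f_j$ by $e^{ij\theta}$. The $f_j$ are Fourier coefficients, so $|f_j|\le1$ on the sphere. Define the nonzero real form $\hat f=\sum_jr^{-|j|}f_j$. On the sphere,

$$|\hat f-f|\le4m(r^{-2m}-1)\le16m^2\eta=\frac1{2\kappa}\le f .$$

So $\hat f$ is p.s.d. By Theorem 1, $\hat f\hat g=\sum_ih_i^2$ for a nonzero p.s.d. binary form $\hat g$ of degree $2\gamma$. The $h_i$ have degree at most $m$ in $z$.

If a real linear form $\ell$ divides $\hat g$, then $\ell^2$ divides $\hat g$ and $\ell$ divides every $h_i$. We may then cancel $\ell^2$ and multiply the identity by $x^2+y^2$. So we can assume that $\hat g$ is positive definite.

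On the circle $\omega=x+iy=e^{i\theta}$, a positive definite binary quadratic is a positive multiple of $|\omega^2-\alpha|^2$ with $|\alpha|<1$. After scaling, therefore,

$$\hat g=\prod_{\nu=1}^\gamma|\omega^2-\alpha_\nu|^2,\qquad|\alpha_\nu|<1.$$

Let $g$ be the binary form of degree $2\gamma$ that equals $\prod_\nu|\omega^2-r^2\alpha_\nu|^2$ on the circle. There it satisfies

$$\eta^{2\gamma}\le g\le4^\gamma. \tag{9}$$

*Step 2: $fg$ is a s.o.s.* Let $Z=(1,z,\dots,z^m)^T$. Write $h_i(\cos\theta,\sin\theta,z)=Z^T\mathbf h_i(\theta)$, and set

$$R(\theta)=\hat g^{-1}\sum_i\mathbf h_i\mathbf h_i^T\succeq0 .$$

Then $Z^TRZ=\hat f(\cos\theta,\sin\theta,z)$. Let $\tilde R$ be the convolution of $R$ with the Poisson kernel of radius $r$. This kernel is positive and multiplies the $j$th Fourier coefficient by $r^{|j|}$. Hence

$$\tilde R\succeq0,\qquad Z^T\tilde RZ=f(\cos\theta,\sin\theta,z). \tag{10}$$

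Fix indices $0\le c,d\le m$, and put $n=2m-c-d$ and $N=n+2\gamma$. We claim that $g\tilde R_{cd}$ is the restriction to the circle of a binary form of degree $N$.

We have $R_{cd}=T/|B|^2$, where $T$ is a trigonometric polynomial of degree at most $N$ and $B=\omega^n\prod_\nu(\omega^2-\alpha_\nu)$. As a rational function of $\omega$,

$$R_{cd}=\frac{\omega^NT}{B\,\prod_\nu(1-\bar\alpha_\nu\omega^2)} .$$

By partial fractions this is $A/B$, with $A$ a polynomial of degree less than $N$, plus a function holomorphic on the closed unit disc. All zeros of $B$ lie in the open disc. So $A/B$ is the part of the Fourier series of $R_{cd}$ with negative frequencies. Since $R_{cd}$ is real, $R_{cd}=c_0+2\operatorname{Re}(A/B)$ for a real constant $c_0$.

Smoothing replaces $(A/B)(\omega)$ by $(A/B)(\omega/r)=A_r/B_r$, where $B_r=\omega^n\prod_\nu(\omega^2-r^2\alpha_\nu)$ and $\deg A_r<N$. As $g=|B_r|^2$,

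$$g\tilde R_{cd}=c_0g+2\operatorname{Re}(A_r\overline{B_r})$$

is a trigonometric polynomial of degree at most $N$. Like $R_{cd}$, it is multiplied by $(-1)^N$ under $\theta\mapsto\theta+\pi$. This proves the claim.

Thus $g\tilde R$ extends to a p.s.d. matrix $X(x,y)$ whose $(c,d)$ entry is a form of degree $(\gamma+m-c)+(\gamma+m-d)$. By (10) and homogeneity, $Z^TXZ=fg$. Factor $X(x,1)=YY^T$. Comparing diagonal entries shows that row $c$ of $Y$ has degree at most $\gamma+m-c$. Homogenizing the rows exhibits $fg$ as a s.o.s.

*Step 3: eigenvalues.* Put $\lambda=\eta^{2\gamma}/(2\kappa)$. Then

$$pg=fg+\frac{\bigl(g-\eta^{2\gamma}(x^2+y^2)^\gamma\bigr)\rho^m}{2\kappa}+\lambda(x^2+y^2)^\gamma\rho^m .$$

The first two terms are s.o.s., by Step 2 and (9). They have degree at most $2m$ in $z$, so their squares involve only the monomials in $w$. The form $(x^2+y^2)^\gamma\rho^m$ is a combination of the squares of all monomials in $w$, with positive integer coefficients. So $pg=w^TGw$ with $G\succeq\lambda I$.

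For the upper bound, let $h\in H_D$ with $|h|\le1$ on the sphere. For $a,b\in\mathbb R^3$, the number $2^{-D}h(a+ib)$ is a Fourier coefficient of $h(a\cos\theta+b\sin\theta)$. It follows that $|h|^2\le12^D$ on the complex unit torus, where $|a|^2+|b|^2=3$. By Parseval's identity, $\|h\|^2\le12^D$.

Now let $h$ be the form given by a unit eigenvector of $G$ with eigenvalue $\lambda'$. Then $\lambda'h^2\le pg\le4^\gamma$ on the sphere. Taking $D=\gamma+m$, we get $\lambda'\le48^\gamma12^m$. Since $48\cdot32^2<222^2$, the pair $(G/\lambda,\,g/\lambda)$ has the required properties. $\square$

**Proof of Corollary 2.** Jeronimo and Perrucci [13] showed that a bivariate integer polynomial of degree at most $d$ and bit size at most $\tau'$, if positive on the standard triangle, is at least $2^{-(\tau'+1)d^3}d^{-3d^3}$ there. Apply this to the four polynomials $p(\pm x,\pm y,1-x-y)$. It gives an explicit upper bound on $\log\kappa$ that is polynomial in $m$ and $\tau$. We can therefore compute an integer $K'\ge K$ of polynomial bit size.

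Let $\mathcal V$ be the linear space of symmetric matrices $G$ that satisfy the equation in (2) for some $g$. Gaussian elimination parametrizes $\mathcal V$ by a subset of the entries of $G$, with rational coefficients of polynomial bit size. Consider

$$\mathcal F=\{G\in\mathcal V:\ I\preceq G\preceq(2K'+1)I\}.$$

Let $G^*$ be the matrix of Theorem 3. Then $\mathcal F$ contains every element of $\mathcal V$ within operator norm distance $1$ of $2G^*$. In the chosen coordinates, $\mathcal F$ thus contains a ball of radius $2^{-L}$ and lies in the ball of radius $2^L$ about the origin, for a computable $L$ polynomial in $m$ and $\tau$.

Symmetric Gaussian elimination decides in polynomial time whether a rational matrix is p.s.d., and otherwise returns a rational vector on which its quadratic form is negative. This is an exact separation oracle for $\mathcal F$. Given such an oracle and the two radii, the ellipsoid method [10, Section 3.2] finds a rational $G\in\mathcal F$ in polynomial time.

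Put $g=w^TGw/p$. Comparing coefficients of $z^{2m}$ shows that the principal submatrix of $G$ indexed by the monomials divisible by $z^m$ is a Gram matrix of $p(0,0,1)\,g$. In particular $g$ is positive definite. Rational $LDL^T$ factorizations give $pg=\sum_ic_ih_i^2$ and $g=\sum_jd_ju_j^2$, with positive rational $c_i,d_j$ and rational forms $h_i,u_j$. Hence

$$p=\sum_{i,j}c_id_j\Bigl(\frac{h_iu_j}g\Bigr)^2 . \tag{11}$$

Finally, a positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, read off from the binary expansion of $ab$. This removes the weights in (11). $\square$

The procedure is collected in Algorithm 1.

**Algorithm 1.** Exact decomposition of a positive definite ternary form

```
INPUT: a positive definite form p in Z[x,y,z] of degree 2m >= 4
  compute the bound K' and a rational parametrization of the space V
  find a rational G in V with I <= G <= (2K'+1) I by the ellipsoid method
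  g := (w^T G w) / p
  factor G, and its block on the multiples of z^m, as L D L^T
OUTPUT: the decomposition (11)
```

## 6. Discussion

Theorem 1 minimizes the number of coefficients of the multiplier, and it gives the optimal degree among binary multipliers. It does not minimize the degree among all s.o.s. multipliers. Iterating Hilbert's theorem gives a ternary one of roughly half our degree, and this is improved in [2]. Also, the matrix in (2) has order about $m^3/2$, whereas those in [6] have order $O(m^2)$. In return only one LMI is solved, so no loss of precision accumulates from one LMI to the next.

Positive definiteness cannot be dropped from Corollary 2 as it is stated. For $m=2$ the form $g$ is constant, and Scheiderer [19] found p.s.d. ternary quartics over $\mathbb Q$ that are not s.o.s. over $\mathbb Q$. We have not settled whether forms with real zeros can be treated in polynomial time with larger denominators. Nor does Algorithm 1 attain the four squares of Theorem 1; it returns polynomially many.

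Lastly, $\gamma$ is the number of interior lattice points of $m\Delta$. One may ask whether the number of interior lattice points of a polygon $P$ gives the exact threshold in Theorem 2 for the p.s.d. forms in $H(2P)$. Our proof of necessity uses the action of the full group $GL_3$, so it does not extend directly to other polygons.

## References

[1] G. Blekherman, Positive Gorenstein ideals, *Proceedings of the American Mathematical Society* 143 (2015) 69–86.

[2] G. Blekherman, R. Sinn, G.G. Smith, M. Velasco, Nonnegativity certificates on real algebraic surfaces, arXiv:2409.08834.

[3] G. Blekherman, G.G. Smith, M. Velasco, Sharp degree bounds for sum-of-squares certificates on projective curves, *Journal de Mathématiques Pures et Appliquées* 129 (2019) 61–86.

[4] M.D. Choi, T.Y. Lam, B. Reznick, Real zeros of positive semidefinite forms I, *Mathematische Zeitschrift* 171 (1980) 1–26.

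[5] N. Coleman, D.V. Pasechnik, The cases of Hilbert 17th Problem where a quadratic multiplier suffices, arXiv:2612.43148.

[6] E. de Klerk, D.V. Pasechnik, Products of positive forms, linear matrix inequalities, and Hilbert 17th problem for ternary forms, *European Journal of Operational Research* 157 (2004) 39–45.

[7] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, 1995.

[8] K. Fang, H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Mathematical Programming* 190 (2021) 331–360.

[9] N. Gärtner, V. Magron, F. Vallentin, Sums of squares in polynomial time, arXiv:2606.25118.

[10] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] D. Hilbert, Über ternäre definite Formen, *Acta Mathematica* 17 (1893) 169–197.

[12] A. Hirschowitz, La méthode d'Horace pour l'interpolation à plusieurs variables, *Manuscripta Mathematica* 50 (1985) 337–388.

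[13] G. Jeronimo, D. Perrucci, On the minimum of a positive polynomial over the standard simplex, *Journal of Symbolic Computation* 45 (2010) 434–442.

[14] E. Landau, Über die Darstellung definiter Funktionen durch Quadrate, *Mathematische Annalen* 62 (1906) 272–285.

[15] V. Magron, M. Safey El Din, On exact Reznick, Hilbert–Artin and Putinar's representations, *Journal of Symbolic Computation* 107 (2021) 221–250.

[16] B. Reznick, Extremal PSD forms with few terms, *Duke Mathematical Journal* 45 (1978) 363–374.

[17] B. Reznick, Uniform denominators in Hilbert's seventeenth problem, *Mathematische Zeitschrift* 220 (1995) 75–97.

[18] B. Reznick, On the absence of uniform denominators in Hilbert's 17th problem, *Proceedings of the American Mathematical Society* 133 (2005) 2829–2834.

[19] C. Scheiderer, Sums of squares of polynomials with rational coefficients, *Journal of the European Mathematical Society* 18 (2016) 1495–1513.

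[20] E. Witt, Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefkörper über reellem Funktionenkörper, *Journal für die reine und angewandte Mathematik* 171 (1934) 4–11.
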